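\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb, natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Regularized Fingerprinting with Optimal Weighting under
Non-Normal Errors and in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fingerprinting estimates the scaling factors of external forcings from an
errors-in-variables regression whose weight matrix has to be learned from
$n$ control runs. Existing optimality results for this weight assume normal
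errors, a well-conditioned covariance matrix, and a dimension proportional
to $n$. We construct a closed-form estimator that needs none of the three.
Under a moment condition, it satisfies a finite-sample oracle inequality, in
the positive semidefinite order, against total least squares with every
weight in a given linear space. The constants do not depend on the
dimension, the covariance matrix, the fingerprints, or the ensemble sizes.
With a space of polylogarithmic dimension, the estimator is asymptotically at
least as efficient as every regular nonlinear shrinkage weight computed from
all $n$ runs, even one tuned with knowledge of the true parameters. The
result covers weak fingerprints, strong factors, and power-law spectra. We
also show that the minimum variance weight, which has been asserted to
dominate linear shrinkage, can lose to it by an arbitrarily large factor,
and that the new estimator can improve on both by an arbitrarily large
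factor. In a scale mixture model where total least squares is inconsistent
for every well-conditioned weight, it keeps the usual rate of convergence.
\end{abstract}

\section{Introduction}

Detection and attribution studies ask whether an observed change in climate
exceeds internal variability, and how much of it is due to each external
forcing. Their standard tool is optimal fingerprinting \citep{AT99}, a
regression of the observations on the expected responses to the forcings.
The conclusions are read from confidence intervals for the coefficients, or
scaling factors, so they are only as sharp as the estimator is efficient.

The expected responses are known only through finite ensembles of
simulations. The regression therefore has errors in variables, and it is
fitted by generalized total least squares (GTLS) with a weight matrix
\citep{G81, AS03}. The weight is estimated from $n$ control runs, where $n$
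is often smaller than the dimension $N$. Regularized fingerprinting
\citep{R13} inverts the linear shrinkage (LS) estimator of \citet{LW04}.
\citet{LCYZ} replaced it with the minimum variance (MV) nonlinear shrinkage
estimator \citep[see][]{LW20}, which is optimal for isotropic fingerprints
observed without error. For GTLS, their Theorem~3 asserts that MV gives an
asymptotic covariance matrix with no larger trace than LS does. The argument
given for it is a sketch for large ensembles.

Later work minimizes an estimate of the GTLS variance over a parametric
family of weights. The families are linear shrinkage \citep{LL25},
polynomial shrinkage of fixed degree, with an extension to analytic
functions \citep{LL26a}, and finite-rank modifications of the identity
\citep{LL26b}. All these results assume normal errors, eigenvalues of the
covariance matrix bounded away from zero and infinity, $N/n\to c$, and
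fingerprints with squared norm of order $N$. \citet{QCC} showed that even
the true precision matrix need not be the best weight, and treated
unweighted total least squares for non-normal mixing errors. Climate fields,
however, have rapidly decaying spectra, may be skewed or heavy tailed, and
can be resolved on grids with $N\gg n$. Can the efficiency of the best weight
still be attained in such settings?

This paper makes three contributions. The first is an estimator with a
finite-sample oracle inequality over an arbitrary linear space of weights,
together with confidence intervals (Theorems~\ref{thm:oracle}
and~\ref{thm:ci}). The second, and main, result is that a single such
estimator is asymptotically at least as efficient as GTLS with any member of
an infinite-dimensional class of shrinkage weights
(Theorem~\ref{thm:main}). The comparison holds for all linear combinations
of the scaling factors at once. It requires no normality, no relation
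between $N$ and $n$, and no bound on the condition number. In the
proportional regime, it covers LS, MV, and the optimized linear and
polynomial weights (Corollary~\ref{cor:prop}). The third is a pair of
examples showing that the gain can be unbounded and that the asserted
ordering of MV and LS is false in general (Theorem~\ref{thm:gain}).

Several ingredients have precedents. Expanding a weight in basis matrices
and combining the resulting equations by the generalized method of moments
\citep{H82} is the idea of quadratic inference functions \citep{QLL}, and
regularizing the combination goes back to \citet{CF}. Bias-corrected
estimating equations were brought to fingerprinting by \citet{M23}.
\citet{K18} reweighted quadratic moments to exploit non-normality in
instrumental variable models. For prediction in ordinary linear regression,
\citet{LGH} and \citet{LMS} approach the best spectral filter through
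finite-dimensional families, and \citet{C26} studies the risk of spectral
filters without reference to the dimension. Two further steps are needed
here. One is a penalty that allows the weights to be tuned on the same noisy
fingerprints that enter the estimator. The other is a dimension-free proof
that holding out control runs costs nothing to first order.

Section~\ref{sec:rf} sets up the model. The estimator and its optimality are
developed in Section~\ref{sec:weight}, and Section~\ref{sec:compare}
compares it with existing weights. Section~\ref{sec:disc} discusses
limitations. All proofs are collected in the Supplementary Materials.

\section{Regularized Fingerprinting}\label{sec:rf}

Let $z\in\mathbb{R}^N$ represent internal variability, with mean zero and
positive definite covariance matrix $\Sigma$. As in \citet{LCYZ}, multiply
the mean of the $i$th ensemble, which has $n_i$ members, by $\sqrt{n_i}$.
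The model becomes
\begin{equation}\label{eq:model}
Y=X\beta+\epsilon,\qquad \tilde X_i=X_i+\nu_i,\qquad
\nu_i=n_i^{-1/2}\sum_{l=1}^{n_i}z_{il},\qquad i=1,\ldots,p,
\end{equation}
where $X=(X_1,\ldots,X_p)$ is nonrandom of rank $p$, and the individual
ensemble members are $n_i^{-1/2}X_i+z_{il}$. The error $\epsilon$, the
$z_{il}$, and the control runs $Z_1,\ldots,Z_n$ are independent copies of
$z$. Throughout, $p$ is fixed, $\|\beta\|\le b_0$, and
$S=n^{-1}\sum_l Z_lZ_l^\top$. We write $\|\cdot\|$ for the Euclidean or
operator norm, $\|\cdot\|_F$ for the Frobenius norm,
$\|A\|_4=\|A^\top A\|_F^{1/2}$, and $\preceq$ for the positive semidefinite
order.

Put $D=(\tilde X,Y)=X(I_p,\beta)+E$, and define
\[
v(b)=(-b^\top,1)^\top,\qquad U(b)=(I_p,b)^\top(I_p+bb^\top)^{-1}.
\]
The GTLS estimator with weight $W$ minimizes
$v(b)^\top D^\top WDv(b)/\|v(b)\|^2$, and so solves
$U(b)^\top D^\top WDv(b)=0$. For a symmetric matrix $W$, treated as fixed,
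let $H_W=X^\top WX$, $B_W=\Sigma^{1/2}W\Sigma^{1/2}$, $T(W)=\|B_W\|_F^2$, and
\begin{gather*}
\sigma(W)^2=\|\Sigma^{1/2}WX\|_F^2+T(W)+\Var(z^\top Wz),\\
\zeta(W)=\sigma(W)\|H_W^{-1}\|,\qquad \rho(W)=\|B_W\|_4/\sigma(W).
\end{gather*}
Then $D^\top WD=(I_p,\beta)^\top H_W(I_p,\beta)+\Tr(B_W)I_{p+1}
+O_P\{\sigma(W)\}$. If $H_W$ is positive definite and $\zeta(W)\to0$,
perturbing the last eigenvector of this matrix shows that the GTLS error is
$H_W^{-1}U(\beta)^\top D^\top WDv(\beta)+O_P\{\zeta(W)^2\}$. We measure the
efficiency of $W$ by the covariance matrix of the leading term,
\begin{equation}\label{eq:Xi}
\Xi(W)=\Cov\big\{H_W^{-1}U(\beta)^\top D^\top WDv(\beta)\big\},
\end{equation}
which is defined whenever $H_W$ is invertible. For a random weight, $\Xi(W)$
is this function evaluated at the realized matrix. For normal errors,
\begin{equation}\label{eq:Xinormal}
\Xi(W)=(1+\beta^\top\beta)H_W^{-1}
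\big\{X^\top W\Sigma WX+T(W)(I_p+\beta\beta^\top)^{-1}\big\}H_W^{-1},
\end{equation}
and the limit of $N\Xi(W)$ is the matrix in Theorem~2 of \citet{LCYZ}. For
other laws, third and fourth moments of $z$ enter as well.

The quantity $\zeta(W)$ gives the scale of the standard error. We always
have $\|\Xi(W)\|\le C\zeta(W)^2$, and the two sides are of the same order
for normal errors and $p=1$. The quantity $\rho(W)$ is small when no single
mode of the weighted noise dominates the estimating equation.

\section{Weight Matrix Construction}\label{sec:weight}

We first learn the best use of a finite-dimensional space of weights, and
then choose the space so that it approximates every regular shrinkage rule.

\subsection{Linear Spaces of Weights}

Reserve $Z_1,\ldots,Z_{2k}$ as validation runs and
$Z_{2k+1},\ldots,Z_{2k+p}$ as spare runs. The others are training runs. Let
$\cW$ be any linear space of symmetric matrices, of dimension at most $d$,
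computed from the training runs. For
$\bW=(W_1,\ldots,W_{p+1})\in\cW^{p+1}$, consider the estimating function
\begin{equation}\label{eq:psi}
\psi(b;\bW)=\sum_{a=1}^{p+1}\big\{D_a^\top W_a(Y-\tilde Xb)-v_a(b)\,\hat t(W_a)\big\},
\qquad \hat t(W)=\frac1k\sum_{l=1}^kZ_l^\top WZ_l,
\end{equation}
where $D_a$ is the $a$th column of $D$. Let $s(\bW)$ be $\psi(\beta;\bW)$
with $\hat t(W_a)$ replaced by $\Tr(W_a\Sigma)$. With $n_{p+1}=1$ and
$v=v(b)$, define two quadratic forms on $\cW^{p+1}$:
\begin{align}
\Phi(\bA)&=\Var\Big(\sum_{i=1}^pX_i^\top A_iz+z^\top A_{p+1}z\Big),\notag\\
\Gamma_b(\bW)&=\sum_av_a^2\,\Phi\big(W_1+b_1W_{p+1},\ldots,W_p+b_pW_{p+1},n_a^{-1/2}W_a\big)\notag\\
&\quad+2\sum_av_a^2(1-n_a^{-1})T(W_a)+\sum_{a<a'}T(v_{a'}W_a+v_aW_{a'}).\label{eq:Gamma}
\end{align}

\begin{lemma}\label{lem:var}
For fixed $\bW$, $s(\bW)$ has mean zero and variance $\Gamma_\beta(\bW)$.
\end{lemma}

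Appendix~\ref{app:var} contains the proof. Observe also that
\begin{equation}\label{eq:sigma}
\sigma(W)^2=T(W)+\Phi(W,0,\ldots,0)+\cdots+\Phi(0,\ldots,0,W).
\end{equation}

To estimate $\Phi$ we use two versions of each fingerprint. If $n_i\ge2$,
divide the ensemble as evenly as possible into two parts, and let $X_i'$ and
$X_i''$ be $\sqrt{n_i}$ times their means. If $n_i=1$, let them be
$\tilde X_i\pm Z_{2k+i}$, as in randomized data splitting \citep{RY}. Define
$\hat\Phi(\bA)$ as the unbiased sample covariance of the pairs
\[
\Big(\sum_iX_i'^\top A_iZ_l+Z_l^\top A_{p+1}Z_l,\ \
\sum_iX_i''^\top A_iZ_l+Z_l^\top A_{p+1}Z_l\Big),\qquad l=1,\ldots,k.
\]
Let $K_W$ be the $k\times k$ matrix with entries $Z_l^\top WZ_{k+l'}/k$, and
put $\hat T(W)=\|K_W\|_F^2$. Substituting $\hat\Phi$ and $\hat T$ in
\eqref{eq:Gamma} and \eqref{eq:sigma} gives $\hat\Gamma_b$ and
$\hat\sigma^2$.

For a weight with a dominant mode, $\hat\Phi$ depends appreciably on the
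ensemble noise, and that noise also appears in \eqref{eq:psi}. Such weights
must be penalized. Let $\{K_j\}$ be a Frobenius orthonormal basis of
$\{K_W:W\in\cW\}$. For a tuning parameter $\omega>0$, put
\[
J(W)=\sum_j\|K_j^\top K_W\|_F^2,\qquad
\hat\Omega(\bW)=\sum_a\big\{\hat\sigma(W_a)^2+\omega^{-4}J(W_a)\big\}.
\]

Now fix any basis of $\cW^{p+1}$. Quadratic forms become symmetric matrices,
and \eqref{eq:psi} becomes a vector $\psi(b)=y-\hat Gb$. With a second
tuning parameter $\tau$, the proposed estimator $\hat\beta$ is given by
\begin{equation}\label{eq:est}
\begin{aligned}
\tilde\beta&=(\hat G^\top\hat\Omega^{-1}\hat G)^{-1}\hat G^\top\hat\Omega^{-1}y,&
\hat\Lambda&=\hat\Gamma_{\tilde\beta}+\tau\hat\Omega,\\
\hat V&=(\hat G^\top\hat\Lambda^{-1}\hat G)^{-1},&
\hat\beta&=\hat V\hat G^\top\hat\Lambda^{-1}y.
\end{aligned}
\end{equation}
It does not depend on the basis, and may be defined arbitrarily if an
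inverse fails to exist. We always take $0<\tau\le1$ and
$\omega\ge d^{1/2}k^{-1/16}$.

\begin{assumption}\label{as:mom}
$\E P(z)^4\le\kappa\{\E P(z)^2\}^2$ for all polynomials $P$ of degree at most two.
\end{assumption}

\begin{assumption}\label{as:quad}
$\Var(z^\top Az)\le\kappa T(A)$ for all symmetric matrices $A$.
\end{assumption}

\begin{remark}
Both assumptions are invariant under linear maps, so they do not restrict
$\Sigma$. Both hold, with $\kappa$ free of $N$, if $\Sigma^{-1/2}z$ has
independent coordinates from a fixed law with eight moments.
Assumption~\ref{as:mom} also holds for all log-concave laws \citep{CW}, and
is preserved by finite mixtures with fixed proportions. It holds for
$z=rg$, with $g$ normal and $r$ an independent scale from a fixed law with
eight moments. To see this, condition on $r$ and use the equivalence of
norms on polynomials of degree four in $r$.
\end{remark}

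Define
\[
\eta(W)^2=\zeta(W)^2\{1+d\omega^{-4}\rho(W)^2\},\qquad
\eta_*=\inf_{W\in\cW}\eta(W),\qquad
e=\frac{d^{3/2}\omega+d\eta_*}{\tau},
\]
with $\eta(W)=\infty$ if $H_W$ is singular.

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{as:mom} hold, and also Assumption~\ref{as:quad} if some
$n_i=1$. For each $\alpha\in(0,1)$ there is a constant
$C=C(\alpha,p,\kappa,b_0)$ for which the following holds, conditionally on
the training runs, whenever $e\le1/C$. There are a positive definite matrix
$V$ determined by the control runs, and a vector $\xi$ with mean zero and
$\Cov(\xi)\preceq V$ given the control runs, such that with probability at
least $1-\alpha$,
\begin{gather}
\|V^{-1/2}(\hat\beta-\beta-\xi)\|+\|V^{-1/2}\hat VV^{-1/2}-I_p\|\le Ce,\label{eq:expand}\\
V\preceq\Xi(W)+C\tau\eta(W)^2I_p\quad\text{for all $W\in\cW$ with $H_W$ invertible.}\label{eq:oracle}
\end{gather}
Neither $V$ nor $\xi$ depends on $\alpha$.
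\end{theorem}

The proof is given in Appendix~\ref{app:oracle}. One well-behaved member of
$\cW$ is enough to make $e$ small. The other members may be arbitrary, and
the matrices spanning $\cW$ may be nearly collinear.

\begin{theorem}\label{thm:ci}
Consider a sequence of models as in Theorem~\ref{thm:oracle} with $e\to0$ in
probability. Suppose that $z$ is normal, or else that $\Sigma^{-1/2}z$ has
independent coordinates and
$\sup_{0\ne W\in\cW}\max_{i,j}|(\Sigma^{1/2}WX)_{ij}|/\sigma(W)=o_P(\tau^{1/2})$.
For any $\ell\ne0$, the interval
$\ell^\top\hat\beta\pm z_{\alpha/2}(\ell^\top\hat V\ell)^{1/2}$, with
$z_{\alpha/2}$ the upper normal quantile, covers $\ell^\top\beta$ with
probability at least $1-\alpha-o(1)$. Without either supposition, the same
holds with $\alpha^{-1/2}$ in place of $z_{\alpha/2}$.
\end{theorem}

See Appendix~\ref{app:ci} for the proof.

\subsection{Nonlinear Shrinkage}

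Let $n\to\infty$ with $\kappa$ fixed. The dimension, $\Sigma$, $X$, the
ensemble sizes, and the law of $z$ may all change with $n$. The competing
weights now use all $n$ runs, and need not belong to $\cW$. Put
\begin{gather*}
S_0=\frac1n\sum_{l>2k+p}Z_lZ_l^\top,\qquad W_\lambda=(S+\lambda I)^{-1},\\
\lambda_*=\inf\Big\{t>0:\Tr\{\Sigma(\Sigma+tI)^{-1}\}\le\frac{n}{4096\kappa}\Big\}.
\end{gather*}
Every function of $S$ can be written as
$\varphi(\lambda W_\lambda)W_\lambda$, with $\varphi$ defined on $[0,1]$.
For $L\ge1$, let $\mathcal{S}_L$ be the set of weights $W$ of this form for
which $|\varphi|\le L$, $\varphi$ is $L$-Lipschitz, and
$H_W\succeq H_{W_\lambda}/L$. The last requirement is automatic if
$\varphi\ge1/L$.

\begin{assumption}\label{as:scale}
The scale $\lambda=\lambda_n>0$ is nonrandom, with $\lambda_*=O(\lambda)$.
The space $\cW$ contains $(S_0+\lambda I)^{-j}$ for $1\le j\le r_n$, where
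$r_n\to\infty$.
\end{assumption}

\begin{assumption}\label{as:rate}
$k/n$, $\tau$, and $d^{3/2}\omega/\tau$ tend to zero,
$d\zeta(W_\lambda)/\tau=o_P(1)$, and $d\omega^{-4}\rho(W_\lambda)^2=O_P(1)$.
\end{assumption}

\begin{remark}\label{rem:default}
For every $\Sigma$, the scale $\lambda=\Tr(\Sigma)/n$ satisfies
$\lambda_*=O(\lambda)$. Assumption~\ref{as:rate} can be met, by letting $d$,
$\tau$, and $\omega$ vary slowly, as soon as $\zeta(W_\lambda)$ and
$\rho(W_\lambda)$ tend to zero in probability. Knowledge of $\lambda$ is not
needed. By the \emph{default tuning} we mean $k=\lceil\sqrt n\rceil$,
$\tau=1/\log n$, $\omega=\log^{-6}n$, and
\[
\cW=\operatorname{span}\big\{I,\ S_0,\ (S_0+2^iI)^{-j}:\ i\in\mathbb{Z},\ |i|\le\log^2n,\ 1\le j\le\log n\big\}.
\]
Here $d=O(\log^3n)$. Both assumptions then hold at every scale $\lambda$ of
this grid with $\lambda_*=O(\lambda)$ and
$\zeta(W_\lambda)+\rho(W_\lambda)=O_P(\log^{-14}n)$.
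\end{remark}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:mom}--\ref{as:rate}, $e\to0$ in probability, and
for every fixed $L$,
\[
\hat V\preceq\Xi(W)+o_P\{\zeta(W_\lambda)^2\}I_p
\qquad\text{uniformly over }W\in\mathcal{S}_L.
\]
The same bound holds for $V$.
\end{theorem}

Appendix~\ref{app:main} proves the theorem. By uniformity, the competing
shrinkage function may depend on the data, on $(\Sigma,X,\beta)$, and on the
linear combination of scaling factors being compared. The conditions can be
checked on population quantities.

\begin{lemma}\label{lem:pop}
Let $\bar H=X^\top(\Sigma+\lambda I)^{-1}X$ and
$N_\lambda=\Tr\{\Sigma^2(\Sigma+\lambda I)^{-2}\}$. Under
Assumptions~\ref{as:mom}--\ref{as:quad}, if $\lambda_*=O(\lambda)$, then
\[
\zeta(W_\lambda)=O_P\big\{(\Tr\bar H+N_\lambda)^{1/2}\|\bar H^{-1}\|\big\},
\qquad\rho(W_\lambda)=O_P(N_\lambda^{-1/4}).
\]
\end{lemma}

For example, suppose that $N\asymp n$ and that $\Sigma$ has $o(n)$
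arbitrarily large eigenvalues above a bulk of order one; take $\lambda=1$.
Or suppose that the $j$th eigenvalue is of order $j^{-a}$ with $a>1$, and
that $N\ge n$ is arbitrarily large; take $\lambda\asymp n^{-a}$. In both
cases $\lambda_*=O(\lambda)$ and $N_\lambda\asymp n$. Theorem~\ref{thm:main}
then applies with the default tuning if the eigenvalues of $\bar H$ are of a
common order, at least $n^{1/2+\gamma}$ for some $\gamma>0$. In the
proportional regime we obtain the following.

\begin{corollary}\label{cor:prop}
Let $\Sigma^{-1/2}z$ have independent coordinates from a fixed law with eight
moments, let $N/n\to c\in(0,\infty)$, and let $\|\Sigma\|$ and
$\|\Sigma^{-1}\|$ be bounded. Suppose that all eigenvalues of $X^\top X$ are
of order $q_N\ge N^{1/2+\gamma}$, where $\gamma>0$. Let $\mathcal{F}$ be a
set of positive continuous functions on $[0,\infty)$ that is compact under
locally uniform convergence. With the default tuning,
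\[
\hat V\preceq\Xi(W)+o_P\{(N+q_N)/q_N^2\}I_p
\]
for every sequence of random weights $W$ satisfying
\[
\inf_{f\in\mathcal{F}}\big[\|\{W-f(S)\}X\|_F^2/q_N+\|W-f(S)\|_F^2/N\big]=o_P(1).
\]
For normal errors, $\hat V\preceq\{1+o_P(1)\}\Xi(W)$.
\end{corollary}

Lemma~\ref{lem:pop} and Corollary~\ref{cor:prop} are proved in
Appendix~\ref{app:cor}. The corollary covers the LS weight and the optimized
linear and polynomial weights of \citet{LL25, LL26a}. For $c\ne1$, it also
covers the MV weight $W_{\mathrm{MV}}=\delta(S)^{-1}$, where $\delta$ is the
oracle shrinkage function used by \citet{LCYZ}, and any uniformly consistent
estimate of this weight.

\section{Efficiency Comparisons}\label{sec:compare}

The results so far say that nothing is lost by using $\hat\beta$. The next
one shows how much can be gained. Write $W_{\mathrm{LS}}$ for the inverse of
the estimator of \citet{LW04}.

\begin{theorem}\label{thm:gain}
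Let $p=1$ and $N/n\to c\in(0,1)$, and use the default tuning.

(a) Let $z$ be normal, and let $X$ be drawn, independently of all errors,
uniformly from the sphere $\|X\|^2=qN$. For any $q>0$, $\beta$,
$\theta\in(0,1)$, and $M>0$, there is a sequence $\Sigma$ with three fixed
eigenvalues such that, with probability tending to one,
\[
\Xi(W_{\mathrm{MV}})\ge\frac{\theta}{1-c}\,\Xi(W_{\mathrm{LS}}),\qquad
M\hat V\le\min\Big\{\Xi(W_{\mathrm{MV}}),\ \inf_{\lambda>0}\Xi(W_\lambda)\Big\}.
\]

(b) Let $z=rg$, where $g\sim\mathcal{N}(0,\Sigma)$ and $r>0$ is independent
of $g$, with a fixed, bounded, nondegenerate law and $\E r^2=1$. Let
$\Sigma$ be diagonal, with half of its diagonal entries equal to $1$ and half
equal to $2$. Take $X=(1,\ldots,1)^\top$, $n_1=2$, and a fixed $\beta\ne0$.
Then GTLS is inconsistent for every positive definite weight with bounded
condition number computed from the control runs, whereas
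$\hat\beta-\beta=O_P(N^{-1/2})$.
\end{theorem}

The proof is in Appendix~\ref{app:gain}. The model in part (a) satisfies
Assumptions 1--5 of \citet{LCYZ}, so their Theorem~3 fails as stated, by a
factor that is unbounded as $c\uparrow1$. Their sketch lets the ensembles
grow until the term $T(W)$ in \eqref{eq:Xinormal} is negligible. The example
shows that some such restriction is necessary.

\section{Discussion}\label{sec:disc}

The efficiency of the best shrinkage weight can be attained without a
formula for the limiting spectrum. This is what frees the result from
normality and proportional asymptotics. Theorem~\ref{thm:oracle} does not
use rotation invariance either. Banded, separable, or factor-based weights
can be added to $\cW$, and so can weights $A^\top WA$, where $A$ aggregates
the data to a coarser grid. This bears on the question of the best
resolution raised by \citet{LCYZ}: several resolutions can be included at
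once, and \eqref{eq:oracle} compares $\hat\beta$ with each of them.

Several limitations remain. Efficiency is measured by the covariance matrix
of the leading term, and the benchmark is GTLS with the stated weights; no
lower bound over all estimators is claimed. The observations and the
simulations share one error law, so the unknown variance inflation of
\citet{LL26a, LL26b} is not treated. The exponents in the tuning conditions
have not been optimized, and the default tuning meets them only for very
large $n$. No numerical study has been carried out, and the choice of $k$,
$\tau$, and $\omega$ for a few hundred control runs is open.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Justification for a Linear Space of Weights}

\subsection{Proof of Lemma~\ref{lem:var} of the Main Text}\label{app:var}

Let $v=v(\beta)$ and $\mu=\sum_{i\le p}(W_i+\beta_iW_{p+1})X_i$. Since
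$Y-\tilde X\beta=Ev$,
\begin{equation}\label{eq:decomp}
s(\bW)=\sum_av_a\{\mu^\top E_a+E_a^\top W_aE_a-\Tr(W_a\Sigma)\}
+\sum_{a<a'}E_a^\top(v_{a'}W_a+v_aW_{a'})E_{a'}.
\end{equation}
The columns $E_a$ are independent, with mean zero and covariance matrix
$\Sigma$. Hence all terms in \eqref{eq:decomp} are centered and
uncorrelated, and $\Var(E_a^\top AE_{a'})=T(A)$. Expanding $E_a$ into its
$n_a$ summands in the same way gives
\[
\Var(\mu^\top E_a+E_a^\top WE_a)
=\Var(\mu^\top z+n_a^{-1/2}z^\top Wz)+2(1-n_a^{-1})T(W).
\]
Summing proves the lemma. The same formulas show that each entry of
$D^\top WD$ has variance at most $C\sigma(W)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle} of the Main Text}\label{app:oracle}

Condition on the training runs. Constants $C$ depend only on
$(\alpha,p,\kappa,b_0)$. We apply Markov's inequality a bounded number of
times, so the resulting bounds hold together with probability at least
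$1-\alpha$. As $e$ is small, $\omega\le1$ and $k\ge2$. Define
\[
[W]^2=\sigma(W)^2+\omega^{-4}J(W),\qquad
\Omega(\bW)=\sum_a[W_a]^2,\qquad
\Omega_0(\bW)=\sum_a\sigma(W_a)^2 .
\]
These are positive definite quadratic forms, and $\Omega_0\le\Omega$. The
form $\Omega_0$ is nonrandom, while $\Omega$ depends on the validation runs
only.

\paragraph{Step 1: the penalty.} We show that, for all $W\in\cW$,
\begin{equation}\label{eq:pen}
\|B_W\|_4\le C\omega[W],\qquad
[W]^2\le C\{\sigma(W)^2+d\omega^{-4}\|B_W\|_4^2\}.
\end{equation}
Assumption~\ref{as:mom}, applied to $(u^\top z)^2$ and to $u^\top z$, gives
$\E(u^\top z)^8\le\kappa^3(u^\top\Sigma u)^4$. For an independent copy $z'$,
conditioning and Minkowski's inequality then give
$\E(z^\top Wz')^8\le\kappa^6T(W)^4$.

Take a basis $\{A_i\}$ of $\cW$ that is orthonormal for $T$. The trace
$\Tr(K_{A_{i_1}}K_{A_{i_2}}^\top K_{A_{i_3}}K_{A_{i_4}}^\top)$ is the average
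of the $k^4$ products
\[
(Z_l^\top A_{i_1}Z_j)(Z_{l'}^\top A_{i_2}Z_j)(Z_{l'}^\top A_{i_3}Z_{j'})(Z_l^\top A_{i_4}Z_{j'}),
\qquad l,l'\le k<j,j'\le2k.
\]
Each product has bounded second moment by H\"older's inequality. When
$l\ne l'$ and $j\ne j'$, its mean is $\Tr(B_{A_{i_1}}\cdots B_{A_{i_4}})$.
Products with disjoint run indices are independent. The average therefore
estimates $\Tr(B_{A_{i_1}}\cdots B_{A_{i_4}})$ with mean squared error at most
$C/k$. The same bound holds for $\Tr(K_{A_{i_1}}K_{A_{i_2}}^\top)$ as an
estimate of $\Tr(B_{A_{i_1}}B_{A_{i_2}})$. Sum the squared errors over the
basis indices and use the Cauchy--Schwarz inequality. With
$\varepsilon=d^{1/2}k^{-1/8}$, we get for all $W\in\cW$
\begin{equation}\label{eq:T}
|\hat T(W)-T(W)|\le Cdk^{-1/2}T(W),\qquad
\big|\|K_W\|_4^4-\|B_W\|_4^4\big|\le C\varepsilon^4T(W)^2.
\end{equation}
The lower bound on $\omega$ implies $dk^{-1/2}\le1$, $\varepsilon\le\omega$,
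and $d\varepsilon^2\le\omega^4$. Expanding $K_W$ in the basis $\{K_j\}$ gives
\[
\|K_W\|_4^2=\|K_W^\top K_W\|_F\le\|K_W\|_FJ(W)^{1/2}\le C\omega^2[W]^2.
\]
With \eqref{eq:T}, this proves the first part of \eqref{eq:pen}. The second
part follows from
$J(W)\le d\|K_W\|^2\le d\{\|B_W\|_4^2+C\varepsilon^2T(W)\}$.

\paragraph{Step 2: the estimated variances.} We show that, for all
$\bA\in\cW^{p+1}$,
\begin{equation}\label{eq:Phi}
|\hat\Phi(\bA)-\Phi(\bA)|\le Cd\omega\,\Omega(\bA).
\end{equation}
The errors $\nu_i'=X_i'-X_i$ and $\nu_i''=X_i''-X_i$ are centered, are
independent of the validation runs, and have covariance matrices at most
$3\Sigma$. For any square matrix $A$,
\begin{equation}\label{eq:cross}
\E(\nu_i'^\top A\nu_{i'}'')^2\le C\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2.
\end{equation}
This follows from independence unless $i=i'$ and $n_i=1$. In that case the
form is $(z^\top Az-z'^\top Az')+z'^\top Az-z^\top Az'$, and
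Assumption~\ref{as:quad} bounds the term in parentheses.

Let $\phi_\bA(z)$ be the polynomial whose variance defines $\Phi(\bA)$, and
let $\phi_\bA'$ and $\phi_\bA''$ be its versions with $X'$ and $X''$. Then
$\phi_\bA'=\phi_\bA+g_\bA'^\top z$ with $g_\bA'=\sum_{i\le p}A_i\nu_i'$, and
similarly for $\phi_\bA''$. Put
$\tilde\Phi(\bA)=\Cov_z(\phi_\bA',\phi_\bA'')$, with $X'$ and $X''$ held fixed.

First take an $\Omega_0$-orthonormal basis, indexed by $j$. Given $X'$ and
$X''$, the sample covariance of $\phi_j'$ and $\phi_l''$ has variance at most
$Ck^{-1}\Var_z(\phi_j')\Var_z(\phi_l'')$, by Assumption~\ref{as:mom}. Also
$\E\Var_z(\phi_j')\le C$ and $\E\Var_z(\phi_l'')\le C$. The expected Frobenius
norm of the matrix of $\hat\Phi-\tilde\Phi$ is thus at most
\[
Ck^{-1/2}\,\E\Big[\Big\{\sum_j\Var_z(\phi_j')\sum_l\Var_z(\phi_l'')\Big\}^{1/2}\Big]\le Cdk^{-1/2}.
\]
Hence $|\hat\Phi-\tilde\Phi|\le Cdk^{-1/2}\Omega_0\le Cd\omega\Omega$.

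Next condition on validation runs for which \eqref{eq:pen} holds, and take an
$\Omega$-orthonormal basis. Every component $A$ of a basis element has
$\|B_A\|_4\le C\omega$. Before symmetrization, the matrix of
$\tilde\Phi-\Phi$ has entries
\[
\Cov_z(\phi_j,g_l''^\top z)+\Cov_z(g_j'^\top z,\phi_l)+g_j'^\top\Sigma g_l''.
\]
The vector $\Cov_z(\Sigma^{-1/2}z,\phi_j)$ has squared norm at most
$\Var(\phi_j)\le C$. So the first two terms have second moments at most
$C\max_A\|B_A\|^2\le C\omega^2$. The third has second moment at most
$C\omega^4$, by \eqref{eq:cross} and
$\|B_AB_{A'}\|_F\le\|B_A\|_4\|B_{A'}\|_4$. Summing over the entries proves
\eqref{eq:Phi}.

\paragraph{Step 3: the oracle inequality.} From now on, use coordinates in
which $\Omega=I$. Write $\Gamma=\Gamma_\beta$, and let $G$ be the matrix with
$G^\top\bW=\sum_aX^\top W_a\E(D_a)$. Define
\[
\Lambda=\Gamma+\tau I,\qquad V=(G^\top\Lambda^{-1}G)^{-1},\qquad
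\xi=VG^\top\Lambda^{-1}s.
\]
Since $\Gamma\le C\Omega_0$, we have $\tau I\preceq\Lambda\preceq CI$.

Take $W\in\cW$ with $H_W$ invertible, and a unit vector $\ell$. Put
$u=U(\beta)H_W^{-1}\ell$ and $\bW=(u_1W,\ldots,u_{p+1}W)$. Since
$(I_p,\beta)U(\beta)=I_p$ and $u^\top v(\beta)=0$, we have
\[
G^\top\bW=\ell,\qquad s(\bW)=u^\top D^\top WDv(\beta),\qquad
\Gamma(\bW)=\ell^\top\Xi(W)\ell.
\]
In particular $G$ has full column rank, so $V$ exists. By \eqref{eq:pen},
$\Omega(\bW)\le C\eta(W)^2$. The smallest singular value of $G$ is therefore
at least $1/(C\eta_*)$, and $\|V\|\le C\eta_*^2$. The identity
\[
\ell^\top V\ell=\min\{\Gamma(\bW)+\tau\Omega(\bW):G^\top\bW=\ell\}
\]
now gives \eqref{eq:oracle}. By Lemma~\ref{lem:var}, given the control runs,
$\xi$ is centered with covariance matrix
$VG^\top\Lambda^{-1}\Gamma\Lambda^{-1}GV\preceq V$.

\paragraph{Step 4: the expansion.} For fixed $\bW$, the vector
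\[
\hat G^\top\bW=\sum_a\tilde X^\top W_aD_a-\{\hat t(W_1),\ldots,\hat t(W_p)\}^\top
\]
has mean $G^\top\bW$ and total variance at most $C\Omega_0(\bW)$. Likewise,
$\E s(\bW)^2\le C\Omega_0(\bW)$ and
$\E\{\psi(\beta;\bW)-s(\bW)\}^2\le C\Omega_0(\bW)/k$. Sum these bounds over an
$\Omega_0$-orthonormal basis. Passing from $\Omega_0$ to the larger form
$\Omega$ can only decrease the norm of a linear functional, so
\[
\|\hat G-G\|+\|s\|\le C\sqrt d,\qquad\|\psi(\beta)-s\|\le C\sqrt{d/k}.
\]
In addition, $\|\Lambda^{-1/2}s\|\le C\sqrt d$, because its conditional
second moment is $\Tr(\Lambda^{-1}\Gamma)\le(p+1)d$.

Equations \eqref{eq:T} and \eqref{eq:Phi} give
$\|\hat\Omega-I\|+\|\hat\Gamma_b-\Gamma_b\|\le Cd\omega$, uniformly over
$\|b\|\le b_0+1$. On this set, $\|\Gamma_b-\Gamma\|\le C\|b-\beta\|$. For
small $e$, the smallest singular value of $\hat G$ is at least half that of
$G$. It follows that
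\[
\|\tilde\beta-\beta\|\le C\eta_*\|\psi(\beta)\|\le C\sqrt d\,\eta_*,\qquad
\|\hat\Lambda-\Lambda\|\le C(d\omega+\sqrt d\,\eta_*)=C\tau e/\sqrt d.
\]
Let $F=\Lambda^{-1/2}GV^{1/2}$, $\hat F=\Lambda^{-1/2}\hat GV^{1/2}$, and
$Q=\Lambda^{1/2}\hat\Lambda^{-1}\Lambda^{1/2}$. Then $F^\top F=I_p$ and
$\|\hat F-F\|+\|Q-I\|\le Ce/\sqrt d$. Finally,
\[
V^{-1/2}\hat VV^{-1/2}=(\hat F^\top Q\hat F)^{-1},\qquad
V^{-1/2}(\hat\beta-\beta)=(\hat F^\top Q\hat F)^{-1}\hat F^\top Q\Lambda^{-1/2}\psi(\beta).
\]
The first matrix is within $Ce$ of $I_p$. The second expression differs from
$F^\top\Lambda^{-1/2}s=V^{-1/2}\xi$ by at most
$Ce+C\{d/(k\tau)\}^{1/2}\le Ce$. This proves \eqref{eq:expand}. \qed

\subsection{Proof of Theorem~\ref{thm:ci} of the Main Text}\label{app:ci}

By \eqref{eq:expand}, it suffices to study
$\ell^\top\xi/(\ell^\top V\ell)^{1/2}=s(\bW)$, where
$\bW=\Lambda^{-1}GV\ell/(\ell^\top V\ell)^{1/2}$. This tuple is determined by
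the control runs, on which we condition, and
$\Gamma(\bW)+\tau\Omega(\bW)=1$. The last assertion follows from Chebyshev's
inequality. For the others, note that $\sigma(W_a)\le\tau^{-1/2}$, and that
$\|B_{W_a}\|=O_P(\omega\tau^{-1/2})=o_P(1)$ by \eqref{eq:pen}. Stack
$\Sigma^{-1/2}\epsilon$ and all $\Sigma^{-1/2}z_{il}$ into one vector $w$. By
\eqref{eq:decomp},
\[
s(\bW)=h^\top w+w^\top Aw-\Tr A,\qquad A=A^\top,\qquad\|A\|=o_P(1).
\]

If $w$ is normal, rotate it so that $A$ is diagonal, with entries $a_j$. The
logarithm of the characteristic function of $s(\bW)$ is
\[
-\sum_j\Big\{\tfrac12\log(1-2\mathrm{i}ta_j)+\mathrm{i}ta_j+\frac{t^2h_j^2}{2(1-2\mathrm{i}ta_j)}\Big\}
=-\tfrac12t^2\Gamma(\bW)+O(|t|^3\|A\|).
\]
Every limit law is therefore a mixture of centered normal laws with variances
at most one, which gives the coverage.

For independent coordinates we use Lindeberg replacement, as in \citet{MOO}.
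The hypothesis gives $\max_j|h_j|=o_P(1)$. The part of $s(\bW)$ that involves
$w_j$ is
\[
\Delta_j=\{h_jw_j+A_{jj}(w_j^2-1)\}+2w_j\sum_{l\ne j}A_{jl}w_l.
\]
Its two summands are orthogonal, so Assumption~\ref{as:mom} yields
$\E\Delta_j^4\le C(\E\Delta_j^2)^2$. Moreover, $\sum_j\E\Delta_j^2\le2$ and
$\max_j\E\Delta_j^2=o_P(1)$. Replace the pairs $(w_j,w_j^2-1)$, one at a time,
with independent centered normal pairs having the same covariance matrices.
These moment bounds remain true at every stage. Since $\Delta_j$ is linear in
the $j$th pair, a third-order Taylor expansion bounds the total change in the
characteristic function by $C|t|^3\sum_j(\E\Delta_j^2)^{3/2}=o_P(1)$. The
result is a centered quadratic polynomial in normal variables with the same
variance. Its quadratic part is the off-diagonal part of $A$, which has norm
at most $2\|A\|$, so the normal case applies. \qed

\section{Justification for Nonlinear Shrinkage}

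\subsection{Proof of Theorem~\ref{thm:main} of the Main Text}\label{app:main}

Write $M=W_\lambda$, $M_0=(S_0+\lambda I)^{-1}$, $R=\lambda M$, and
$R_0=\lambda M_0$. Let $\mathcal{X}=(X,\Sigma^{1/2})$ and
$\|F\|_\Sigma=\|\Sigma^{1/2}F\|_F$. Assumption~\ref{as:quad} gives
$\|W\mathcal{X}\|_\Sigma^2\le\sigma(W)^2\le(1+\kappa)\|W\mathcal{X}\|_\Sigma^2$.

\paragraph{Step 1: a lower bound on $S_0$.} There is a constant $K_0$ such
that, with probability tending to one,
\begin{equation}\label{eq:lower}
\Sigma+\lambda I\preceq K_0(S_0+\lambda I)\preceq K_0(S+\lambda I).
\end{equation}
Bounds of this type are due to \citet{KM} and \citet{O16}; we include a short
proof. Put $t=\max(\lambda,\lambda_*)$, and let $y_l=(\Sigma+tI)^{-1/2}Z_l$ for
the $m=n-2k-p$ training runs. For large $n$, $m\ge n/2$. The covariance matrix
$\Sigma'$ of $y_l$ satisfies $\Sigma'\preceq I$ and
$\Tr\Sigma'\le n/(4096\kappa)$. Let $g(x)=\min(x^2,2\kappa)$. Since
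$x^2-g(x)\le x^4/(8\kappa)$, we have $\E g(u^\top y_l)\ge u^\top\Sigma'u-1/8$
for unit vectors $u$. Symmetrization and contraction give
\[
\E\sup_{\|u\|=1}\Big\{\E g(u^\top y_l)-\frac1m\sum_lg(u^\top y_l)\Big\}
\le4\Big(\frac{2\kappa\Tr\Sigma'}{m}\Big)^{1/2}\le\frac18.
\]
The supremum has variance $O(1/m)$ by bounded differences. With probability
tending to one, therefore, $m^{-1}\sum_ly_ly_l^\top\succeq\Sigma'-I/3$. As
$m/n\to1$, this gives $S_0\succeq\Sigma-(\Sigma+tI)/2$, that is,
$\Sigma\preceq2S_0+tI$. Now \eqref{eq:lower} follows from $t=O(\lambda)$. We
work on this event below. Expectations are taken without conditioning on it,
or given the training runs, which determine it.

\paragraph{Step 2: spectral multipliers.} Uniformly over $\gamma>0$ and
functions $g$ with $|g(x)|\le\gamma\sqrt{1-x}$ on $[0,1]$,
\begin{equation}\label{eq:mult}
\sigma\{g(R)M\}\le O_P(1)\,\gamma\,\sigma(M).
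\end{equation}
Indeed, \eqref{eq:lower} gives
$g(R)\Sigma g(R)\preceq K_0\gamma^2(I-R)(S+\lambda I)=K_0\gamma^2S$. It
remains to prove that $\|S^{1/2}F\|_F=O_P(\|F\|_\Sigma)$ for $F=M\mathcal{X}$.

Let $F_l=(S-Z_lZ_l^\top/n+\lambda I)^{-1}\mathcal{X}$, which is independent of
$Z_l$, and put $\theta_l=\|F_l^\top Z_l\|/\|F_l\|_\Sigma$. Then
$\E\theta_l^2=1$, and $\E\theta_l^4\le\kappa$ by Minkowski's inequality. Hence
$\max_l\theta_l=O_P(n^{1/4})$. We have $F_l-F=MZ_lZ_l^\top F_l/n$ and
$\|\Sigma^{1/2}MZ_l\|^2\le K_0Z_l^\top MZ_l\le K_0n$, so
\[
\|F_l-F\|_\Sigma\le(K_0/n)^{1/2}\theta_l\|F_l\|_\Sigma.
\]
Thus $\max_l\|F_l\|_\Sigma\le2\|F\|_\Sigma$ with probability tending to one.
The Sherman--Morrison formula gives $\|F^\top Z_l\|\le\|F_l^\top Z_l\|$.
Consequently,
\[
\|S^{1/2}F\|_F^2=\frac1n\sum_l\|F^\top Z_l\|^2
\le4\|F\|_\Sigma^2\,\frac1n\sum_l\theta_l^2=O_P(\|F\|_\Sigma^2).
\]

\paragraph{Step 3: the held-out runs.} For fixed $j\ge0$, let
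$\Delta_j=R^jM-R_0^jM_0$. We claim that
\begin{gather}
\sigma(\Delta_j)=o_P\{\sigma(M)\},\qquad
\|H_M^{-1/2}H_{\Delta_j}H_M^{-1/2}\|=o_P(1),\label{eq:stable}\\
d\omega^{-4}\|B_{M_0}\|_4^2=O_P\{\sigma(M)^2\}.\label{eq:stable4}
\end{gather}
Write $S-S_0=PP^\top$. The $k'=2k+p=o(n)$ columns of $P$ are the held-out runs
divided by $\sqrt n$, and $M-M_0=-MPP^\top M_0$. Telescoping
$R^{j+1}-R_0^{j+1}$ gives
\begin{equation}\label{eq:tele}
\Delta_j=-\sum_{i=0}^j(R^iMP)(P^\top R_0^{j-i}M_0).
\end{equation}
Since $\|M^{1/2}P\|\le1$, we have $\|\Sigma^{1/2}R^iMP\|\le K_0^{1/2}$. For any
matrix $F$ determined by the training runs, $\|P^\top F\|_F^2$ has conditional
mean $(k'/n)\|F\|_\Sigma^2$. Therefore
\[
\max_{i\le j}\sigma(\Delta_i)\le o_P(1)\max_{i\le j}\sigma(R_0^iM_0)
\le o_P(1)\max_{i\le j}\{\sigma(R^iM)+\sigma(\Delta_i)\}.
\]
By \eqref{eq:mult} with $g(x)=x^i-1$, $\sigma(R^iM)=O_P\{\sigma(M)\}$. The
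first part of \eqref{eq:stable} follows.

For the second part, let $A=XH_{M_0}^{-1/2}$. As $M\preceq M_0$, we have
$\|A^\top R^iMP\|\le1$. Also $\|R_0^iM_0A\|_\Sigma^2\le K_0p$, so
\eqref{eq:tele} gives $\|A^\top\Delta_jA\|=o_P(1)$. The case $j=0$ shows that
$H_{M_0}$ may be replaced by $H_M$ in this normalization.

For \eqref{eq:stable4}, note that
$\|B_M-B_{M_0}\|_4\le K_0^{1/2}\|P^\top M_0\Sigma^{1/2}\|_4$. Given the
training runs,
\[
\E\|P^\top M_0\Sigma^{1/2}\|_4^4
=\frac1{n^2}\sum_{l,l'\le k'}\E(Z_l^\top M_0\Sigma M_0Z_{l'})^2
\le\Big(\frac{k'}n\Big)^2\|B_{M_0}\|_4^4+\frac{\kappa k'}{n^2}T(M_0)^2.
\]
Hence $\|B_{M_0}\|_4\le\{1+o_P(1)\}\|B_M\|_4+O_P(n^{-1/4})\sigma(M)$.
Assumption~\ref{as:rate} and $d\omega^{-4}\le k^{1/4}$ now give
\eqref{eq:stable4}.

It follows that $\eta(M_0)=O_P\{\zeta(M)\}$. Since $M_0\in\cW$, we obtain
$e=o_P(1)$. Theorem~\ref{thm:oracle} then gives $\|V\|=O_P\{\zeta(M)^2\}$ and
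$\|\hat V-V\|=o_P\{\zeta(M)^2\}$.

\paragraph{Step 4: approximation.} Let $W=\varphi(R)M\in\mathcal{S}_L$, and
fix an integer $r>16L^4$. The Bernstein polynomial
$\pi(x)=\E\varphi\{\mathrm{Bin}(r,x)/r\}$ satisfies
\[
|\pi(x)|\le L,\qquad|\varphi(x)-\pi(x)|\le Lr^{-1/2}\sqrt{1-x},\qquad0\le x\le1.
\]
Its coefficients are bounded in terms of $r$ and $L$. For large $n$,
$W'=\pi(R_0)M_0$ belongs to $\cW$. Decompose $W-W'$ into $(\varphi-\pi)(R)M$
and a combination of $\Delta_0,\ldots,\Delta_r$. By \eqref{eq:mult} and
\eqref{eq:stable},
\[
\frac{\sigma(W-W')}{\sigma(M)}+\|H_M^{-1/2}(H_W-H_{W'})H_M^{-1/2}\|
\le r^{-1/2}O_P(1)+o_P(1).
\]
This bound is uniform over $\mathcal{S}_L$, and its $O_P(1)$ term does not
depend on $r$. The second summand on the left is at most $Lr^{-1/2}+o_P(1)$,
so $H_{W'}\succeq H_M/(2L)$ with probability tending to one. Applying
\eqref{eq:mult} to $\varphi-\varphi(1)$ gives $\sigma(W)=O_P\{\sigma(M)\}$.
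H\"older's inequality for Schatten norms gives
$\|B_{W'}\|_4\le L\|B_{M_0}\|_4$. With \eqref{eq:stable4}, these bounds show
that $\eta(W')=O_P\{\zeta(M)\}$ uniformly. As $\tau\to0$, \eqref{eq:oracle}
yields $V\preceq\Xi(W')+o_P\{\zeta(M)^2\}I_p$.

For a unit vector $\ell$, the triangle inequality in $L^2$, applied to
\eqref{eq:Xi}, gives
\begin{equation}\label{eq:cont}
\Big|\sqrt{\ell^\top\Xi(W)\ell}-\sqrt{\ell^\top\Xi(W')\ell}\Big|
\le C\|H_{W'}^{-1}\|\sigma(W-W')+C\|H_W^{-1}-H_{W'}^{-1}\|\sigma(W).
\end{equation}
Hence $\|\Xi(W)-\Xi(W')\|\le\{r^{-1/2}O_P(1)+o_P(1)\}\zeta(M)^2$ uniformly.
Let $n\to\infty$ and then $r\to\infty$. \qed

\subsection{Proofs of Lemma~\ref{lem:pop} and Corollary~\ref{cor:prop} of the Main Text}\label{app:cor}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
Let $M=W_\lambda$ and $\bar M=(\Sigma+\lambda I)^{-1}$, so that
$T(\bar M)=N_\lambda$ and $\|B_{\bar M}\|\le1$. Step~1 above, applied to all
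$n$ runs, gives $M\preceq K_0\bar M$ and $M\Sigma M\preceq K_0M$ with
probability tending to one. Thus $\sigma(M)^2\le C(\Tr\bar H+N_\lambda)$ and
$\|B_M\|_4^4\le CN_\lambda$.

For the lower bounds, put $A=\bar M(S+\lambda I)\bar M$, which has mean
$\bar M$. The matrix Cauchy--Schwarz inequality gives
$H_M\succeq\bar H(X^\top AX)^{-1}\bar H$. Markov's inequality gives
$X^\top AX\preceq O_P(1)\bar H$, so $\|H_M^{-1}\|=O_P(\|\bar H^{-1}\|)$.
Similarly, with $F=\Sigma^{1/2}B_{\bar M}^{1/2}$,
\[
N_\lambda^2=\{\Tr(F^\top\bar MF)\}^2\le\Tr(F^\top MF)\Tr(F^\top AF)
\le\|B_M\|_FN_\lambda^{1/2}\,O_P(N_\lambda).
\]
Hence $N_\lambda^{1/2}=O_P\{\sigma(M)\}$, and both assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prop}]
Take $\lambda=1$ and put $a_N=(N+q_N)/q_N^2$. Lemma~\ref{lem:pop} gives
$\zeta(W_\lambda)^2=O_P(a_N)$ and $\rho(W_\lambda)=O_P(N^{-1/4})$, so
Remark~\ref{rem:default} applies. The largest eigenvalue of
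$\Sigma^{-1/2}S\Sigma^{-1/2}$ tends to $(1+\sqrt c)^2$ \citep{BS}. Thus
$\|S\|\le x_0$ with probability tending to one, for some constant $x_0$.

On $[0,x_0]$, the members of $\mathcal{F}$ are uniformly bounded away from
zero and infinity. For small $\varepsilon$, they have a finite
$\varepsilon$-net of positive Lipschitz functions $f_j$. Set
$\varphi_j(u)=f_j(1/u-1)/u$ for $u\ge1/(1+x_0)$, and extend it to the left as
a constant. This shows that $f_j(S)\in\mathcal{S}_L$ for some $L$, so
$\hat V\preceq\Xi\{f_j(S)\}+o_P(a_N)I_p$ for all $j$. By \eqref{eq:cont},
$\min_j\|\Xi(W)-\Xi\{f_j(S)\}\|\le\{C\varepsilon+o_P(1)\}a_N$. Letting
$\varepsilon\to0$ proves the first assertion. For normal errors,
\eqref{eq:Xinormal} gives $\Xi(W)\succeq C^{-1}a_NI_p$ with probability
tending to one, which proves the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:gain} of the Main Text}\label{app:gain}

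\subsection{Normal Errors}

Let $\Sigma$ have eigenvalues $1<t_1<t_2$ in limiting proportions $h$,
$1-h-1/t_2$, and $1/t_2$. Call this distribution $\Pi$, and let
$\mu_j=\int t^j\,d\Pi$. We take limits in the order $N\to\infty$,
$t_2\to\infty$, $t_1\to\infty$, $h\to0$; the theorem follows by fixing the
last three parameters far enough along. Let $F$ be the limiting spectral
distribution of $S$. We use the following known facts, with convergence in
probability.

\begin{enumerate}
\item The extreme eigenvalues of $S_w=\Sigma^{-1/2}S\Sigma^{-1/2}$ tend to
$(1\pm\sqrt c)^2$. Also $\Tr(S_w^{-1})/N\to(1-c)^{-1}$ and
$\Tr(S_w^{-2})/N\to(1-c)^{-3}$ \citep{BS}. By rotation invariance, inserting
$\Sigma^{-1}$ in these traces multiplies the limits by $\mu_{-1}$.

\item The Stieltjes transform of the companion law, which is $cF$ plus mass
$1-c$ at zero, has a continuous boundary value $m(x)$ for $x>0$. For
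$F$-almost every $x$, $\operatorname{Im}m(x)>0$ and
\begin{equation}\label{eq:MP}
x=-\frac1m+c\int\frac{t}{1+tm}\,d\Pi(t)
\end{equation}
\citep{SC}. The oracle shrinkage function is $\delta(x)=1/\{x|m(x)|^2\}$, and
$\Tr\{g(S)\Sigma\}/N\to\int g\delta\,dF$ for continuous $g$ \citep{LP}.

\item $W_{\mathrm{LS}}$ is proportional to $(S+\hat\lambda I)^{-1}$, where
$\hat\lambda\to c\mu_1^3/(\mu_2-\mu_1^2)$ \citep{LW04}.
\end{enumerate}

For bounded matrices $A$ independent of $X$, we have
$X^\top AX=q\Tr A+o_P(N)$. By \eqref{eq:Xinormal}, each weight considered
below therefore satisfies
\begin{equation}\label{eq:iso}
q^2N\Xi(W)=\frac{(1+\beta^2)q\Tr(W\Sigma W)/N+T(W)/N}{(\Tr W/N)^2}+o_P(1).
\end{equation}
For $W_\lambda$ this is uniform in $\lambda$, since the functions
$(1+\lambda)/(x+\lambda)$ are equicontinuous on compact subsets of
$(0,\infty)$. We shall also use $T(W)/N\ge\{\Tr(W\Sigma)/N\}^2$.

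\paragraph{The LS weight.} Since $\mu_1\le t_1+1$ and $\mu_2\ge t_2$, the
limit of $\hat\lambda$ tends to zero as $t_2\to\infty$. The matrix
$B=(S_w+\hat\lambda\Sigma^{-1})^{-1}$ is within $O_P(\hat\lambda)$ of
$S_w^{-1}$ in operator norm, uniformly in $t_1$ and $t_2$. For
$W=W_{\hat\lambda}$ we have $\Tr W=\Tr(\Sigma^{-1}B)$,
$\Tr(W\Sigma W)=\Tr(\Sigma^{-1}B^2)$, and $T(W)=\Tr B^2$. As $\mu_{-1}\to h$,
Fact~1 and \eqref{eq:iso} give, after the first three limits,
\begin{equation}\label{eq:LS}
h^2q^2N\Xi(W_{\mathrm{LS}})\to\frac{1+(1+\beta^2)qh}{1-c}.
\end{equation}

\paragraph{The MV weight.} Fact~2 gives $\Tr(W_{\mathrm{MV}}\Sigma)/N\to1$ and
$\Tr(W_{\mathrm{MV}})/N\to\int\delta^{-1}dF$. The imaginary part of
\eqref{eq:MP} shows that
\[
w_x(dt)=c\,\frac{|tm|^2}{|1+tm|^2}\,\Pi(dt)
\]
is a probability measure. Multiplying \eqref{eq:MP} by $m$ before taking
imaginary parts gives $x=c\int t|1+tm|^{-2}d\Pi$. Consequently,
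\[
1/\delta(x)=x|m|^2=\int t^{-1}w_x(dt)\le\min\big[1,\ w_x(\{1\})+1/t_1\big].
\]
The $o(1)$ terms that follow refer to $t_1\to\infty$, and are uniform in $x$
and $t_2$. If $|m|<t_1^{-1/4}$, then $w_x(\{1\})=o(1)$. If
$|m|\ge t_1^{-1/4}$, then $w_x(\{t_1,t_2\})=c(1-h)+o(1)$, so
$w_x(\{1\})=1-c+ch+o(1)$. In this second case, $x\le|m|^{-2}\le t_1^{1/2}$. By
Fact~1, $S\succeq\{(1-\sqrt c)^2-o_P(1)\}\Sigma$, so $F([0,t_1^{1/2}])\le h$
for large $t_1$. Hence $\int\delta^{-1}dF\le h(1-c+ch)+o(1)$, and
\begin{equation}\label{eq:MV}
\liminf h^2q^2N\Xi(W_{\mathrm{MV}})\ge(1-c+ch)^{-2}.
\end{equation}
As $h\to0$, \eqref{eq:LS} and \eqref{eq:MV} prove the first inequality in (a).

\paragraph{All linear shrinkage weights.} With probability tending to one,
$S\preceq4\Sigma$. The functions $x/(x+\lambda)$ and $1/x$ are oppositely
ordered, so Chebyshev's sum inequality gives
\[
\frac{\Tr(W_\lambda\Sigma)}{\Tr W_\lambda}\ge\frac{\Tr(W_\lambda S)}{4\Tr W_\lambda}
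\ge\frac{N}{4\Tr S^{-1}}\to\frac{1-c}{4\mu_{-1}}.
\]
Thus $\liminf h^2q^2N\inf_\lambda\Xi(W_\lambda)\ge(1-c)^2/16$.

\paragraph{The proposed estimator.} For large $t_1$, Fact~1 shows that a
limiting fraction $h$ of the eigenvalues of $S$ lie below $4$, and that all
others exceed $5$. Let $Q$ be the projection on the first group. Then
$Q\Sigma Q\preceq CQSQ\preceq4CQ$, with $C$ depending only on $c$. Take a
positive continuous $f$ equal to $1$ on $[0,4]$ and to $t_2^{-2}$ on
$[5,\infty)$. Both $f(S)-Q$ and $B_{f(S)}-B_Q$ have norm at most $1/t_2$. So
\eqref{eq:iso} gives $\limsup N\Xi\{f(S)\}\le C'/h$, with $C'$ depending only
on $(c,q,\beta)$. Corollary~\ref{cor:prop}, applied conditionally on $X$, gives
the same bound for $N\hat V$. The lower bounds for the competitors are of order
$h^{-2}$, which proves the second inequality in (a). \qed

\subsection{Scale Mixture Errors}

Normalize the weight so that $\|W\|=1$. Then $\Tr(W\Sigma)/N$ is bounded away
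from zero. Let $r_0$, $r_1$, and $r_2$ be the scales of $\epsilon$ and of the
two ensemble members. Conditioning on them and on the control runs gives
\[
\frac1NU(\beta)^\top D^\top WDv(\beta)
=\frac{\beta}{1+\beta^2}\Big(r_0^2-\frac{r_1^2+r_2^2}{2}\Big)\frac{\Tr(W\Sigma)}{N}+O_P(N^{-1/2}),
\]
which does not tend to zero in probability. The map
$b\mapsto U(b)^\top D^\top WDv(b)/N$ has Lipschitz constant $O_P(1)$ near
$\beta$, and it vanishes at the GTLS estimator. That estimator is therefore
inconsistent.

Theorem~\ref{thm:oracle} applies, because Assumption~\ref{as:mom} holds and
$n_1=2$. Take
\[
W=S_0-\frac{\Tr(S_0\Sigma)}{\Tr\Sigma}\,I\in\cW.
\]
Since $r$ is bounded, $\|W\|=O_P(1)$. Since $\Tr(W\Sigma)=0$, we have
$\Var(z^\top Wz)=2\E(r^4)T(W)$. Hence $\sigma(W)^2=O_P(N)$ and
$\|B_W\|_4^2=O_P(N^{1/2})$. The law of large numbers gives
$H_W/N\to3/2-5/3\ne0$. Thus $\eta(W)=O_P(N^{-1/2})$, $e=o_P(1)$, and
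$V=O_P(1/N)$ by \eqref{eq:oracle}. Equation \eqref{eq:expand} gives
$\hat\beta-\beta=O_P(N^{-1/2})$. \qed

\begin{thebibliography}{99}
\small
\bibitem[Allen and Stott(2003)]{AS03} Allen, M. R. and P. A. Stott (2003). Estimating signal amplitudes in optimal fingerprinting, part I: Theory. \emph{Climate Dynamics} 21, 477--491.

\bibitem[Allen and Tett(1999)]{AT99} Allen, M. R. and S. F. B. Tett (1999). Checking for model consistency in optimal fingerprinting. \emph{Climate Dynamics} 15, 419--434.

\bibitem[Bai and Silverstein(2010)]{BS} Bai, Z. and J. W. Silverstein (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices} (2nd ed.). Springer.

\bibitem[Carbery and Wright(2001)]{CW} Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. \emph{Mathematical Research Letters} 8, 233--248.

\bibitem[Carrasco and Florens(2000)]{CF} Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

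\bibitem[Cheng(2026)]{C26} Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

\bibitem[Gleser(1981)]{G81} Gleser, L. J. (1981). Estimation in a multivariate ``errors in variables'' regression model: Large sample results. \emph{Annals of Statistics} 9, 24--44.

\bibitem[Hansen(1982)]{H82} Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.

\bibitem[Koles\'ar(2018)]{K18} Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \emph{Journal of Econometrics} 204, 86--100.

\bibitem[Koltchinskii and Mendelson(2015)]{KM} Koltchinskii, V. and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices} 2015, 12991--13008.

\bibitem[Lecoiu et al.(2026)]{LMS} Lecoiu, R., D. Mukherjee, and P. Sur (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

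\bibitem[Ledoit and P\'ech\'e(2011)]{LP} Ledoit, O. and S. P\'ech\'e (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probability Theory and Related Fields} 151, 233--264.

\bibitem[Ledoit and Wolf(2004)]{LW04} Ledoit, O. and M. Wolf (2004). A well-conditioned estimator for large-dimensional covariance matrices. \emph{Journal of Multivariate Analysis} 88, 365--411.

\bibitem[Ledoit and Wolf(2020)]{LW20} Ledoit, O. and M. Wolf (2020). Analytical nonlinear shrinkage of large-dimensional covariance matrices. \emph{Annals of Statistics} 48, 3043--3065.

\bibitem[Li and Li(2025)]{LL25} Li, H. and Y. Li (2025). Regularized fingerprinting with linearly optimal weight matrix in detection and attribution of climate change. arXiv:2505.04070.

\bibitem[Li and Li(2026a)]{LL26a} Li, H. and Y. Li (2026a). Adaptable fingerprinting with nonlinear shrinkage for climate change detection and attribution under variance heterogeneity. arXiv:2608.12496.

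\bibitem[Li and Li(2026b)]{LL26b} Li, H. and Y. Li (2026b). Fingerprint analysis for climate change detection and attribution under a latent factor model. arXiv:2609.13488.

\bibitem[Li et al.(2020)]{LCYZ} Li, Y., K. Chen, J. Yan, and X. Zhang (2020). Regularized fingerprinting in detection and attribution of climate change with weight matrix optimizing the efficiency in scaling factor estimation. arXiv:2012.04200. Later published in \emph{Annals of Applied Statistics} 17 (2023), 225--239. Statements cited here refer to the arXiv version.

\bibitem[Lu et al.(2026)]{LGH} Lu, T., G. J. Goodhill, and H. Hu (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

\bibitem[Ma et al.(2023)]{M23} Ma, S., T. Wang, J. Yan, and X. Zhang (2023). Optimal fingerprinting with estimating equations. \emph{Journal of Climate} 36, 7109--7122.

\bibitem[Mossel et al.(2010)]{MOO} Mossel, E., R. O'Donnell, and K. Oleszkiewicz (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Annals of Mathematics} 171, 295--341.

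\bibitem[Oliveira(2016)]{O16} Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields} 166, 1175--1194.

\bibitem[Qiu et al.(2026)]{QCC} Qiu, J., H. Chen, and S. X. Chen (2026). Errors-in-variables regression with estimated cross-observation covariance matrix: To prewhiten or not? arXiv:2601.01351.

\bibitem[Qu et al.(2000)]{QLL} Qu, A., B. G. Lindsay, and B. Li (2000). Improving generalised estimating equations using quadratic inference functions. \emph{Biometrika} 87, 823--836.

\bibitem[Rasines and Young(2023)]{RY} Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.

\bibitem[Ribes et al.(2013)]{R13} Ribes, A., S. Planton, and L. Terray (2013). Application of regularised optimal fingerprinting to attribution. Part I: Method, properties and idealised analysis. \emph{Climate Dynamics} 41, 2817--2836.

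\bibitem[Silverstein and Choi(1995)]{SC} Silverstein, J. W. and S.-I. Choi (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{Journal of Multivariate Analysis} 54, 295--309.
\end{thebibliography}

\end{document}
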